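\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\SH}{\mathrm{SH}}
\newcommand{\MH}{\mathrm{MH}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\Roff}{\mathcal{R}^{\mathrm{off}}_n}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dist}{dist}

\title{Minimax Excess Risk of Norm-Bounded Transformers}
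\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the rate at which softmax Transformers with entrywise $\ell_1$-bounded weight matrices can be learned when the dimension and the sequence length are unrestricted. For single-head, multi-head and multi-layer models, we prove that the $L_2$ metric entropy at scale $\epsilon$ is $O(\Gamma/\epsilon)$. The constant $\Gamma$ does not depend on the sequence length, the dimensions or the sample size $n$. Earlier norm-based entropy bounds are of order $\epsilon^{-2}$ times a logarithm. It follows that empirical risk minimization has excess risk $O((\Gamma/n)^{2/3})$ for the squared and logistic losses, and $O(\sqrt{\Gamma/n})$ for every Lipschitz loss. The second bound replaces the known exponential depth factor by its square root. We prove that both rates are minimax optimal. In particular, the rate $\log n/n$ stated for this class by Li et al.\ (2026) cannot hold. Finally, if the inputs have only $\beta>0$ moments, we show that the minimax rate for the squared loss is $n^{-\min\{2/3,\,\beta/(\beta+3)\}}$.
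\end{abstract}

\section{Introduction}

Transformers \citep{vaswani} are the standard architecture for learning from sequences. They are used with long contexts and with very many parameters, so it is natural to ask for statistical guarantees that depend on the size of the weights and not on their number. Such norm-based guarantees were obtained by \citet{edelman} and \citet{trauger}. To our knowledge, the optimal rate for the classes with entrywise $\ell_1$ constraints has not been identified.

We study this question through the \emph{excess risk} of an estimator $\widehat f_n$ trained on $n$ examples,
\begin{equation}\label{eq:excess}
\cE(\widehat f_n):=R(\widehat f_n)-R(f^\star),
\end{equation}
where $R$ is the population risk and $f^\star$ minimizes it over a target class containing the model class $\cF$.

The decay of \eqref{eq:excess} is governed by the metric entropy of $\cF$, that is, the logarithm of its covering number. Local and offset Rademacher complexities \citep{bbm,liang} give rates faster than $n^{-1/2}$ when the entropy at scale $\epsilon$ grows more slowly than $\epsilon^{-2}$. \citet{li} applied the offset method to Transformers with $\ell_{1,1}$-bounded weights and stated a rate of order $\log n/n$. However, the entropy bound available to them is of order $\epsilon^{-2}$, and their rate comes from taking its logarithm a second time (Remark~\ref{rem:li}). A fast rate needs a smaller entropy bound. Such a bound cannot come from Euclidean covers of the individual layers, because the image of one basis vector under the $\ell_{1,1}$ ball is an $\ell_1$ ball, whose entropy in high dimension is at least of order $\epsilon^{-2}$.

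We instead add Laplace noise to all the weights. The noise changes the output little, however long the sequence is. It also makes any two networks in the class hard to tell apart, however large the dimension is. Together these facts limit the number of well separated networks. Our contributions are the following.
\begin{itemize}
\item We prove the entropy bound $O(\Gamma/\epsilon)$ for the three architectures of \citet{li}, with no logarithmic factor and no dependence on dimension or sequence length. At depth $L$, the constant $\Gamma$ grows like $\alpha^L$, where $\alpha$ is the usual Lipschitz bound for one block. This gives excess risk $O(\sqrt{\Gamma/n})$ for Lipschitz losses and $O((\Gamma/n)^{2/3})$ under a Bernstein condition (Theorem~\ref{thm:ml} and Corollary~\ref{cor:ml}).
\item We prove lower bounds with the same rates for all estimators (Theorem~\ref{thm:lower}). For a single head they match the upper bounds up to an absolute constant, jointly in $n$, the three matrix norms and the input radius. For deep models they also identify the power with which the norms compound over the layers.
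\item We treat unbounded inputs. Six moments suffice for the rate $n^{-2/3}$. With $\beta<6$ moments the optimal rate is $n^{-\beta/(\beta+3)}$, and empirical risk minimization attains it (Theorems~\ref{thm:heavy} and~\ref{thm:heavylower}).
\end{itemize}

\section{Related Work}

The closest results are summarized in Table~\ref{tab}. \citet{edelman} bound the entropy under $\ell_{2,1}$ constraints, which define a larger class, with a logarithmic dependence on the sequence length $T$. \citet{trauger} remove $T$ under $\ell_{1,1}$ constraints and keep a logarithm of the dimension. \citet{li} carry that bound over to the block used here, which differs in the position of the output matrix, and combine it with the offset method of \citet{liang} and \citet{duan}. \citet{truong} obtains $O(n^{-1/2})$ for one layer by combining norm-based and dimension-dependent covers.

\begin{table}[ht]
\centering
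\caption{Norm-based bounds at depth $L$. We show only the dependence on $\epsilon$, $n$, $T$, the dimensions $d,k$ and the factor $\alpha^L$. The symbol $\widetilde O$ hides logarithms.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
 & Entropy & Excess risk\\
\midrule
\citet{edelman} & $\alpha^{2L}\epsilon^{-2}\log(dnT)$ & $\widetilde O(\alpha^{L}n^{-1/2})$\\
\citet{trauger} & $\alpha^{2L}\epsilon^{-2}\log(dk)$ & $\widetilde O(\alpha^{L}n^{-1/2})$\\
\citet{li}, as corrected in Remark~\ref{rem:li} & $\alpha^{2L}\epsilon^{-2}\log(dk)$ & $\widetilde O(\alpha^{2L/3}n^{-1/3})$\\
This paper, Lipschitz loss & $\alpha^{L}\epsilon^{-1}$ & $O(\alpha^{L/2}n^{-1/2})$\\
This paper, Bernstein condition & $\alpha^{L}\epsilon^{-1}$ & $O(\alpha^{2L/3}n^{-2/3})$\\
\bottomrule
\end{tabular}
\end{table}

Other work accepts a polynomial dependence on the dimension. \citet{sakai} use Schatten norms to reduce the depth factor, at rate $n^{-1/2}$ and at the price of a power of the width. \citet{zhang} and \citet{kong} count parameters, and \citet{yang} determine the VC dimension of hard-attention Transformers up to a logarithmic factor. Bounds of this kind can be smaller than ours for narrow models. \citet{lai} prove minimax rates for H\"older targets, which is a different question from the minimax rate of a fixed norm class.

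Several of our tools are borrowed. Bounding a packing by shifting a measure is Talagrand's proof of the dual Sudakov inequality of \citet{pajor}; see \citet{ledoux}, and \citet{mmp} for non-Gaussian measures. The density ratio we use is the one behind the Laplace mechanism of \citet{dwork}. For linear classes, entropy of order $1/\epsilon$ is a classical fact about convex hulls \citep{ball}. Weight perturbation is standard in PAC-Bayes analysis \citep{neyshabur}, and \citet{pour} use noise between layers to bound covering numbers of noisy networks. For feedforward networks with $\ell_1$-type control, \citet{barron} obtain entropy $\widetilde O(\epsilon^{-2})$ regardless of the hidden widths. Our layer recursion follows the deterministic one of \citet{edelman}. The new steps carry the noise through the softmax, the normalization and the readout with no loss in $T$, $d$ or $\epsilon$ (Lemmas~\ref{lem:sum}, \ref{lem:softmax} and~\ref{lem:norm}).

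\section{Preliminaries}

The letter $C$ denotes an absolute constant that may change between occurrences. We write $\|W\|_{1,1}=\sum_{i,j}|W_{ij}|$, and $e_i$ is the $i$-th basis vector.

\subsection{Self-Attention and Transformers}

An input $X\in\R^{T\times d}$ has rows $x_1,\dots,x_T$, and $x_1$ is the \texttt{[CLS]} token. Put
\[
\|X\|_{2,\infty}:=\max_t\|x_t\|_2,\qquad r(X):=\max\{1,\|X\|_{2,\infty}\}.
\]
The activation $\sigma$ acts entrywise, satisfies $\sigma(0)=0$, and is $L_\sigma$-Lipschitz with $L_\sigma\ge1$.

\paragraph{Single-Head Attention.}
A head has weights $W_{QK}\in\R^{d\times d}$, $W_v\in\R^{d\times k}$ and $W_c\in\R^{k\times d}$. At position $s$ it computes
\[
p_{st}=\frac{\exp(x_s^\top W_{QK}x_t)}{\sum_{t'}\exp(x_s^\top W_{QK}x_{t'})},\qquad
o_s=\sum_t p_{st}x_t,\qquad v_s=\sigma(W_v^\top o_s),\qquad z_s=W_c^\top v_s .
\]
The class $\cF_\SH$ consists of the maps $X\mapsto w^\top z_1$, where $w\in\R^d$ is a readout vector.

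\paragraph{Multi-Head Attention.}
With $H$ heads, each with its own weights, the output is $z_s=\sum_{h=1}^H W_{h,c}^\top v_{h,s}$. The maps $X\mapsto w^\top z_1$ form $\cF_\MH$.

\paragraph{Multi-Layer Architecture.}
Let $\Pi(u)=u/\max\{1,\|u\|_2\}$ and $\Psi=\Pi\circ\sigma\circ\Pi$. The map $\Psi$ is $L_\sigma$-Lipschitz. Starting from $x_s^{(1)}=x_s$, block $l$ applies an $H$-head layer to the tokens $x^{(l)}_t$ and sets $x_s^{(l+1)}=\Psi(z_s^{(l)})$. The maps $X\mapsto w^\top x_1^{(L+1)}$ form $\cF_\ML$. The case $H=1$ is the multi-layer model of \citet{li}.

In all three classes the weights range over the set given by Assumption~\ref{as:norm} below.

\subsection{Excess Risk and Complexity Measures}

Let $Z_i=(X_i,Y_i)$, $i\le n$, be independent with law $P$, and let $P_n$ be their empirical measure. The risk is $R(f)=\E\,\ell(Y,f(X))$. In statements about risk, predictions are clipped to an interval $[-B,B]$. Clipping does not increase covering numbers. It has no effect if $B$ bounds the class, which for $\cF_\ML$ is the case when $\|w\|_2\le B$. The estimator $\widehat f_n$ minimizes the empirical risk over the class. We write
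\[
g_f(X,Y)=\ell(Y,f(X))-\ell(Y,f^\star(X)),\qquad\text{so that}\qquad \cE(f)=Pg_f .
\]

Throughout, $Q$ is a finite measure with finite support and $\|f\|_Q^2=\int f^2\,dQ$. The covering number $N(\epsilon,\cF,Q)$ is the least number of closed $\|\cdot\|_Q$-balls of radius $\epsilon$ that cover $\cF$. The centers are arbitrary. They can be moved into $\cF$ by doubling the radius.

\begin{definition}[Offset Rademacher Complexity; \citealp{liang}]
For a class $\cH$, a number $\lambda>0$ and independent random signs $\tau_i$, let
\[
\Roff(\cH,\lambda):=\E_\tau\sup_{h\in\cH}\frac1n\sum_{i=1}^n\bigl(\tau_ih(Z_i)-\lambda h(Z_i)^2\bigr).
\]
\end{definition}

\section{Excess Risk of Transformers}\label{sec:upper}

For each architecture we bound the entropy and then deduce the excess risk. The proofs are in Appendix~\ref{app:upper}.

\subsection{Single-Layer Single-Head Transformer}

\begin{assumption}[Norm-Bounded Parameters]\label{as:norm}
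The readout satisfies $\|w\|_2\le B_w$. In every head and layer, and for $\bullet\in\{QK,v,c\}$,
\[
\|W_\bullet\|_{1,1}\le B_\bullet,\qquad \|W_\bullet\|_{2\to2}\le S_\bullet,\qquad\text{where }1\le S_\bullet\le B_\bullet .
\]
\end{assumption}

If $S_\bullet=B_\bullet$, the spectral constraints are redundant and we recover the class of \citet{li}.

\begin{assumption}[Lipschitz Loss]\label{as:lip}
For every label $y$, the function $\ell(y,\cdot)$ is $\kappa$-Lipschitz on $[-B,B]$. Moreover $|f^\star|\le B$.
\end{assumption}

\begin{assumption}[Bernstein Condition]\label{as:bern}
There is $V\ge\kappa B$ with $Pg_f^2\le V\,Pg_f$ for all $f$ in the class.
\end{assumption}

Assumption~\ref{as:bern} is used only for fast rates. It holds with $V=16B^2$ for the squared loss if $|Y|\le B$ and $f^\star$ is the regression function. More generally, suppose that $\ell(y,\cdot)$ is $\mu$-strongly convex on $[-B,B]$, as the logistic loss is, and that $f^\star$ is the best predictor with values in $[-B,B]$. Then $\cE(f)\ge\frac\mu2P(f-f^\star)^2$, and we can take $V=\max\{\kappa B,2\kappa^2/\mu\}$. The target need not be a Transformer.

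\begin{theorem}[Single-Head Entropy Bound]\label{thm:sh}
Let Assumption~\ref{as:norm} hold. For $\cF=\cF_\SH$ and $\Gamma=\Gamma_\SH:=B_wL_\sigma B_cB_vB_{QK}$,
\begin{equation}\label{eq:ent}
\log N(\epsilon,\cF,Q)\le\frac{C\,\Gamma\,\|r^3\|_Q}{\epsilon}\qquad\text{for all $Q$ and all $\epsilon>0$.}
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:sh}
Suppose also that Assumption~\ref{as:lip} holds and that $\|X\|_{2,\infty}\le B_x$ almost surely, where $B_x\ge1$. Then
\begin{equation}\label{eq:slow}
\E\,\cE(\widehat f_n)\le\inf_{f\in\cF}\cE(f)+C\kappa B\Bigl(\frac{\Gamma B_x^3}{Bn}\Bigr)^{1/2}.
\end{equation}
If Assumption~\ref{as:bern} holds as well, then for every $a\in(0,1]$,
\begin{equation}\label{eq:fast}
\E\,\cE(\widehat f_n)\le(1+a)\inf_{f\in\cF}\cE(f)+\frac{CV}{a^{1/3}}\Bigl(\frac{\Gamma B_x^3}{Bn}\Bigr)^{2/3}.
\end{equation}
\end{corollary}

Only the individual tokens are bounded here. The spectral norm of $X$ may grow like $\sqrt T$.

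\subsection{Single-Layer Multi-Head Transformers}

\begin{theorem}[Multi-Head Bound]\label{thm:mh}
Theorem~\ref{thm:sh} and Corollary~\ref{cor:sh} hold for $\cF=\cF_\MH$ with $\Gamma=\Gamma_\MH:=H^{3/2}\,\Gamma_\SH$.
\end{theorem}

Covering each head to accuracy $\epsilon/H$ would give the larger factor $H^2$.

\subsection{Multi-Layer Transformers}

We now state the main result. Define
\[
\alpha:=HL_\sigma^2S_cS_v(1+4S_{QK}),\qquad G:=HL_\sigma^2B_cB_v,\qquad
\Gamma_\ML:=B_wHG\,(G+B_{QK})\,\alpha^{L-1}.
\]
Only the spectral bounds are raised to a power that depends on the depth.

\begin{theorem}[Multi-Layer Entropy Bound]\label{thm:ml}
Let Assumption~\ref{as:norm} hold. For all $T,d,k$, all $Q$ and all $\epsilon>0$,
\[
\log N(\epsilon,\cF_\ML,Q)\le\frac{C\,\Gamma_\ML\,\|r^3\|_Q}{\epsilon}.
\]
\end{theorem}

\begin{corollary}[Multi-Layer Excess Risk]\label{cor:ml}
Let Assumptions~\ref{as:norm} and~\ref{as:lip} hold, and let $\|X\|_{2,\infty}\le B_x$ almost surely, where $B_x\ge1$. Then \eqref{eq:slow} holds for $\cF_\ML$ with $\Gamma=\Gamma_\ML$. If Assumption~\ref{as:bern} holds as well, then for every $a\in(0,1]$,
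\[
\E\,\cE(\widehat f_n)\le(1+a)\inf_{f\in\cF_\ML}\cE(f)+\frac{CV}{a^{1/3}}\Bigl(\frac{\Gamma_\ML B_x^3}{Bn}\Bigr)^{2/3}.
\]
\end{corollary}

\begin{remark}
By Dudley's inequality, Theorem~\ref{thm:ml} also bounds the ordinary Rademacher complexity by $C(B\,\Gamma_\ML B_x^3/n)^{1/2}$. Uniform convergence therefore sets in at a sample size of order $\alpha^L$. The earlier bounds in Table~\ref{tab} require a sample size of order $\alpha^{2L}$.
\end{remark}

\section{Parameter-Dependent Lower Bounds}\label{sec:lower}

We next show that no estimator improves on these rates uniformly in the dimension. The proofs are in Appendix~\ref{app:lower}.

\subsection{Norm-Based Lower Bounds}

\begin{assumption}[Setting for the Lower Bounds]\label{as:lower}
The activation is the ReLU, $L_\sigma=H=B=B_w=1$, and $S_{QK},S_v,S_c\ge6$. The sizes are $T=3$, $k\ge2$ and $d\ge n+2$, and $B_x\ge1$. The class $\cF$ is $\cF_\ML$, or it is $\cF_\SH$ and $L=1$. We put
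\[
\Theta:=\Bigl(\frac{S_cS_vS_{QK}}{192}\Bigr)^{L},\qquad \varepsilon_n:=\min\Bigl\{1,\frac{\Theta B_x^3}{n}\Bigr\}.
\]
\end{assumption}

Call a law $P$ \emph{well specified} if $|Y|\le1$ and some $f^\star\in\cF$ minimizes the risk over all measurable functions.

\begin{theorem}[Minimax Lower Bounds]\label{thm:lower}
Let Assumption~\ref{as:lower} hold. Take the infimum over all estimators and the supremum over well specified laws with $\|X\|_{2\to2}\le B_x$, and hence $\|X\|_{2,\infty}\le B_x$. Then
\[
\inf_{\widetilde f_n}\sup_P\E\,\cE(\widetilde f_n)\ge
\begin{cases}
\varepsilon_n^{2/3}/32&\text{for the squared loss,}\\[2pt]
\varepsilon_n^{1/2}/16&\text{for the absolute loss.}
\end{cases}
\]
\end{theorem}

Thus \eqref{eq:slow} and \eqref{eq:fast} both have the optimal order in $n$, and a Lipschitz loss alone does not give a fast rate. To compare the constants, let $S_\bullet=B_\bullet$. Then $\Gamma_\SH=192\,\Theta$, so the minimax squared error of a single head is
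\[
\min\Bigl\{1,\ \bigl(B_cB_vB_{QK}B_x^3/n\bigr)^{2/3}\Bigr\}
\]
up to absolute constants. For deep models, $\Gamma_\ML\le960^L(1+B_cB_v/B_{QK})\,\Theta$. Each layer therefore multiplies the sample complexity by a factor of order $B_cB_vB_{QK}$.

\begin{remark}\label{rem:li}
Theorem~5.3 of \citet{li} bounds the estimation error by a multiple of $n^{-1}\bigl(1+\log((\gamma_\ML+\eta_\ML)^3/\delta^2)\bigr)+\delta$ for any $\delta>0$. Here $\gamma_\ML$ and $\eta_\ML$ depend on the norm bounds and at most logarithmically on $dk$. With $\delta=1/n$, $d=n+2$ and $k=2$, this is $O(\log n/n)$, which contradicts Theorem~\ref{thm:lower}. The quantity $(\gamma_\ML+\eta_\ML)^3/\delta^2$ comes from \citet{trauger}, where it bounds the \emph{logarithm} of the covering number. If the extra logarithm is removed, the best choice of $\delta$ gives the rate $n^{-1/3}$.
\end{remark}

\subsection{Rank-Based Lower Bounds}

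\begin{corollary}\label{cor:rank}
Theorem~\ref{thm:lower} remains true if every weight matrix is also required to have rank at most two.
\end{corollary}

So a rank-based bound of order $\log n/n$ must have a constant that grows polynomially with $d$. This agrees with the dimension factors in \citet{truong} and \citet{sakai}.

\section{Excess Risk Bounds under Unbounded Assumptions}\label{sec:unbounded}

The bound \eqref{eq:ent} depends on the inputs only through their sixth moment. We can therefore replace boundedness by a moment condition and keep the same estimator. In this section $(\cF,\Gamma)$ is any of the three pairs of Section~\ref{sec:upper}. The proofs are in Appendix~\ref{app:unbounded}.

\begin{assumption}[Moment Condition]\label{as:mom}
For some $\beta>0$ and $B_x\ge1$, we have $\E\|X\|_{2,\infty}^\beta\le B_x^\beta$.
\end{assumption}

\subsection{Light-Tailed Inputs}

\begin{theorem}[Six Moments Suffice]\label{thm:six}
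Let Assumptions~\ref{as:norm}, \ref{as:lip} and~\ref{as:mom} hold with $\beta\ge6$. Then \eqref{eq:slow} holds, and under Assumption~\ref{as:bern} so does \eqref{eq:fast}.
\end{theorem}

For example, suppose the tokens are sub-Gaussian in the sense that $\mathbb P(\|x_t\|_2>u)\le2e^{-u^2/\nu^2}$ for all $t$ and $u>0$. A union bound allows $B_x=\max\{1,C\nu\sqrt{\log(2T)}\}$, and no logarithm of $n$ appears.

\subsection{Heavy-Tailed Inputs}

\begin{theorem}[Heavy-Tailed Upper Bound]\label{thm:heavy}
Let Assumptions~\ref{as:norm}, \ref{as:lip}, \ref{as:bern} and~\ref{as:mom} hold with $0<\beta\le6$. For every $a\in(0,1]$,
\[
\E\,\cE(\widehat f_n)\le(1+a)\inf_{f\in\cF}\cE(f)+\frac{CV}{a^{1/3}}\Bigl(\frac{\Gamma B_x^3}{Bn}\Bigr)^{\beta/(\beta+3)}.
\]
\end{theorem}

\begin{theorem}[Heavy-Tailed Lower Bound]\label{thm:heavylower}
Let Assumption~\ref{as:lower} hold and let $\beta>0$. For the squared loss, with the supremum over well specified laws that satisfy Assumption~\ref{as:mom},
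\[
\inf_{\widetilde f_n}\sup_P\E\,\cE(\widetilde f_n)\ge\frac1{32}\,\varepsilon_n^{\beta/(\beta+3)} .
\]
\end{theorem}

\begin{remark}
Together with Theorems~\ref{thm:lower} and~\ref{thm:six}, these results show that the minimax exponent is $\min\{2/3,\beta/(\beta+3)\}$. The threshold is $\beta=6$ because the input scale enters three times, through the query, the key and the value, and the error is then squared. The heavy-tailed results of \citet{li} assume a tail index above two and a robust loss. Theorem~\ref{thm:heavy} allows every $\beta\in(0,6]$, and the estimator does not need to know $\beta$.
\end{remark}

\section{Conclusion}

Transformers with $\ell_{1,1}$-bounded weights have metric entropy $O(1/\epsilon)$, uniformly in the dimension and the sequence length. Their minimax rate is $n^{-2/3}$ for the squared loss and $n^{-1/2}$ for general Lipschitz losses. The first rate persists exactly as long as the inputs have six moments.

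Two questions remain open. For deep models, our upper and lower bounds on the sample complexity differ by a factor $C^L(1+B_cB_v/B_{QK})$. Also, the blocks studied here, like those of \citet{trauger} and \citet{li}, have no residual connections. Our proof reorders the coordinates of each layer separately, and residual connections would not allow this.

\appendix

\section{Proofs in Section \ref{sec:upper}}\label{app:upper}

We use two classical results \citep[Theorems 8.1.6 and 7.4.1]{vershynin}. Let $\mathbb G$ be the standard Gaussian process on the Euclidean space $L_2(Q)$, so that $\mathbb G$ is linear and $\E\,\mathbb G(h)^2=\|h\|_Q^2$. For a bounded set $\cH$ containing $0$, the inequalities of Dudley and Sudakov state that
\begin{align}
\Bigl(\E\sup_{h\in\cH}\mathbb G(h)^2\Bigr)^{1/2}&\le C\int_0^{\operatorname{diam}\cH}\sqrt{\log N(t,\cH,Q)}\,dt,\label{eq:dudley}\\
t\sqrt{\log N(t,\cH,Q)}&\le C\,\E\sup_{h\in\cH}\mathbb G(h)\qquad(t>0).\label{eq:sudakov}
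\end{align}
Inequality \eqref{eq:dudley} also holds for the process $n^{-1/2}\sum_i\tau_ih(Z_i)$, with $Q=P_n$.

\subsection{Entropy Bounds from Laplace Noise}

In what follows, $\xi$ is an array of independent variables with density $\frac12e^{-|t|}$. Distances between functions are taken in $L_2(Q)$.

\begin{lemma}[Packing by Perturbation]\label{lem:pack}
For each $\zeta\in\R^p$, let $\cH_\zeta$ be a class with $\log N(\epsilon,\cH_\zeta,Q)\le D'$. Suppose that for every $f\in\cF$ there is $\theta_f\in\R^p$ with
\[
\|\theta_f\|_1\le D\qquad\text{and}\qquad\E\dist(f,\cH_{\theta_f+\xi})^2\le\epsilon^2 .
\]
Then $\log N(6\epsilon,\cF,Q)\le D+D'+1$.
\end{lemma}

In our applications the distance is an infimum of continuous functions of $\zeta$, so it is measurable.

\begin{proof}
Let $f_1,\dots,f_J\in\cF$ be pairwise more than $6\epsilon$ apart, and put $A_j=\{\zeta:\dist(f_j,\cH_\zeta)<2\epsilon\}$. By Markov's inequality, $\mathbb P(\theta_{f_j}+\xi\in A_j)\ge\frac34$. The density of $\theta_{f_j}+\xi$ is at most $e^D$ times the density of $\xi$, so $\mathbb P(\xi\in A_j)\ge\frac34e^{-D}$.

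If $\zeta\in A_j$, then $f_j$ is within $3\epsilon$ of a center of a fixed minimal $\epsilon$-cover of $\cH_\zeta$. No center is this close to two of the $f_j$. Hence each $\zeta$ lies in at most $e^{D'}$ of the sets $A_j$, and $\frac34Je^{-D}\le e^{D'}$. A maximal separated family is a $6\epsilon$-cover, which proves the claim.
\end{proof}

The additive $1$ will always be absorbed in the same way. If all members of a class have norm at most $K$, its entropy is zero at scales $t\ge K$, and $1\le K/t$ at the other scales.

\begin{lemma}[Linear Classes]\label{lem:lin}
Let $\phi$ be vector valued with $\int\|\phi\|_2^2\,dQ\le b^2$. Then
$\log N(t,\{u^\top\phi:\|u\|_1\le a\},Q)\le13ab/t$ for all $t>0$.
\end{lemma}

\begin{proof}
Put $\epsilon=t/6$ and $\delta=\epsilon/(2b)$. Apply Lemma~\ref{lem:pack} with $\theta=u/\delta$ and $\cH_\zeta=\{\delta\zeta^\top\phi\}$. The mean squared distance is at most $2\delta^2b^2\le\epsilon^2$, so the entropy is at most $12ab/t+1$. All members have norm at most $ab$.
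\end{proof}

The next lemma handles both the Euclidean readout and the sum over heads.

\begin{lemma}[Weighted Sums]\label{lem:sum}
Let $(\cG_a)_{a\ge0}$ be an increasing family of classes containing $0$. Suppose that $\|g\|_Q\le Ka$ for $g\in\cG_a$, and that $\log N(t,\cG_a,Q)\le Ka/t$ for all $t>0$. For any $J$, the class
\[
\cS=\Bigl\{\sum_{i=1}^Jw_ig_i:\ \|w\|_2\le1,\ g_i\in\cG_{a_i}\text{ for some $a_i\ge0$ with }\sum_ia_i\le1\Bigr\}
\]
satisfies $\log N(\epsilon,\cS,Q)\le CK/\epsilon$ for all $\epsilon>0$.
\end{lemma}

\begin{proof}
Rescale so that $K=1$. Members of $\cS$ then have norm at most $1$, so we may assume $\epsilon<1$. Let $m=\lceil2/\epsilon\rceil$. Add zero terms so that $J\ge m$, and order the terms of each sum so that $a_i$ is nonincreasing. Then $a_i\le1/i$.

For $i\le m$, let $b_i=(\lfloor ma_i\rfloor+1)/m$. The numbers $mb_i$ are positive integers with sum at most $2m$, so there are at most $4^m$ possible vectors $(b_i)_{i\le m}$. For each $b$, fix a $1/m$-net contained in $\cG_b$ with at most $e^{2mb}$ points. Let $g_i'$ be a point of the net of $\cG_{b_i}$ within $1/m$ of $g_i$. The tuple $(b_i,g_i')_{i\le m}$ takes at most $4^me^{4m}$ values. It therefore suffices to cover the sums that share one tuple.

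For $i>m$, set $b_i=1/i$ and $g_i'=0$. For all $i$, set $t_i=1/\max\{i,m\}$ and
\[
\mathcal D_i=\{g-g_i':g\in\cG_{b_i},\ \|g-g_i'\|_Q\le t_i\}.
\]
Then $\mathcal D_i$ contains $0$ and $g_i-g_i'$. The sums in question lie in $\cS_1+\cS_2$, where
\[
\cS_1=\Bigl\{\sum_{i\le m}w_ig_i':\|w\|_2\le1\Bigr\},\qquad
\cS_2=\Bigl\{\sum_{i\le J}w_ih_i:\|w\|_2\le1,\ h_i\in\mathcal D_i\Bigr\}.
\]

For $\cS_1$, put $u_i=w_i\sqrt{b_i}$ and $\phi_i=g_i'/\sqrt{b_i}$. Since $\sum_{i\le m}b_i\le2$, we have $\|u\|_1\le\sqrt2$ and $\int\|\phi\|_2^2\,dQ\le2$. Lemma~\ref{lem:lin} gives $\log N(1/m,\cS_1,Q)\le26m$.

For $\cS_2$, inequality \eqref{eq:dudley} gives $\E\sup_{\mathcal D_i}\mathbb G^2\le Cb_it_i$. Moreover $\sum_ib_it_i\le2/m+\sum_{i>m}i^{-2}\le3/m$. By the Cauchy--Schwarz and Jensen inequalities,
\[
\E\sup_{\cS_2}\mathbb G\le\Bigl(\sum_i\E\sup_{\mathcal D_i}\mathbb G^2\Bigr)^{1/2}\le\frac C{\sqrt m}.
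\]
Now \eqref{eq:sudakov} gives $\log N(1/m,\cS_2,Q)\le Cm$. Altogether, $\log N(2/m,\cS,Q)\le Cm\le C/\epsilon$.
\end{proof}

\subsection{Stability of Softmax and Normalization}

For a real random variable $U$, let
\[
\|U\|_\psi:=\inf\{c>0:\E e^{|U|/c}\le e\}.
\]
For a random vector, $\|U\|_\psi$ denotes this norm of $\|U\|_2$. This Orlicz norm is monotone in $|U|$ and satisfies $\|1\|_\psi=1$. Since $e^u\ge1+u^2/2$ for $u\ge0$, we have $\E U^2\le4\|U\|_\psi^2$. A deterministic bound on the conditional norm is also a bound on the unconditional norm. For a unit vector $u$,
\[
\E e^{|\xi^\top u|/2}\le2\prod_j(1-u_j^2/4)^{-1}\le8/3<e.
\]
Hence, for every fixed vector $u$,
\begin{equation}\label{eq:lap}
\|\xi^\top u\|_\psi\le2\|u\|_2 .
\end{equation}

The softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$ \citep{edelman}. Applying this to $T$ noisy scores would cost a factor $\log T$. The next lemma avoids that factor and keeps the constant $2$.

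\begin{lemma}[Softmax]\label{lem:softmax}
Let $p$ be a fixed probability vector. Let $\Delta_1,\dots,\Delta_T$ be possibly dependent random variables with $\|\Delta_t\|_\psi\le D$, and let $\hat p$ be the probability vector proportional to $(p_te^{\Delta_t})_t$. Then $\bigl\|\,\|\hat p-p\|_1\bigr\|_\psi\le2D$.
\end{lemma}

\begin{proof}
Let $U=\frac12\|\hat p-p\|_1$. Since $U\le1$, we may assume $0<D<1$. Write $\Delta_t^+$ and $\Delta_t^-$ for the positive and negative parts, and put
\[
m_\pm=\sum_tp_te^{\Delta_t^\pm},\qquad m=\sum_tp_te^{|\Delta_t|}=m_++m_--1 .
\]
Both $p_t$ and $\hat p_t$ are at least $p_te^{-\Delta_t^-}/m_+$. By Jensen's inequality and the inequality of arithmetic and geometric means,
\[
1-U=\sum_t\min\{p_t,\hat p_t\}\ge\frac1{m_+m_-}\ge\frac4{(1+m)^2}.
\]
For $m\ge1$ we have $1-4/(1+m)^2\le\log m$. Indeed, both sides vanish at $m=1$, and their derivatives satisfy $8/(1+m)^3\le1/m$. Thus $U\le\log m$. As $1/D>1$, Jensen's inequality gives $e^{U/D}\le m^{1/D}\le\sum_tp_te^{|\Delta_t|/D}$. The right side has expectation at most $e$.
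\end{proof}

Noise in every coordinate has a Euclidean norm that grows with the dimension. We control it with the coordinatewise projection $\mathsf C_A$ onto the box $\prod_i[-A/i,A/i]$. Points of this box have Euclidean norm at most $2A$. If $z$ lies in the box, then $|\mathsf C_A(u)_i-z_i|\le|u_i-z_i|$ for all $u$ and $i$. We also write $c(u)=1/\max\{1,\|u\|_2\}$, so that $\Pi(u)=c(u)u$.

\begin{lemma}[Normalization]\label{lem:norm}
Let $z\in\R^d$ be fixed, with $\|z\|_1\le A$ and $|z_i|\le A/i$. Let $\nu$ have independent coordinates with $\|\nu_i\|_\psi\le b$. Define
\[
\hat z=\mathsf C_A(z+\nu),\qquad \hat c_1=c(\hat z),\qquad \hat c_2=c(\sigma(\hat c_1\hat z)),\qquad x^\circ=\hat c_2\,\sigma(\hat c_1z).
\]
Then
\[
\max_i\|\Psi(\hat z)_i-x_i^\circ\|_\psi\le L_\sigma b,\qquad \|x^\circ-\Psi(z)\|_\psi\le19L_\sigma^2Ab .
\]
\end{lemma}

\begin{proof}
Let $\Delta=\hat z-z$, so that $|\Delta_i|\le\min\{|\nu_i|,2A/i\}$. The first claim follows from $\Psi(\hat z)=\hat c_2\sigma(\hat c_1\hat z)$ and $\hat c_1,\hat c_2\le1$.

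For the second claim, take vectors $u,u'$ and put $a=1/c(u)$ and $a'=1/c(u')$. Since $a,a'\ge1$ and $\|u\|_2\le a$,
\begin{equation}\label{eq:c}
\|(c(u')-c(u))u\|_2\le|a'-a|\le\tfrac12|a'^2-a^2|\le\tfrac12\bigl|\|u'\|_2^2-\|u\|_2^2\bigr| .
\end{equation}
Let $U=\sum_i(2|z_i||\Delta_i|+\Delta_i^2)$, and put $y=\sigma(c(z)z)$, $y^\circ=\sigma(\hat c_1z)$ and $\hat y=\sigma(\hat c_1\hat z)$. We have $|\|\hat z\|_2^2-\|z\|_2^2|\le U$, so \eqref{eq:c} gives $\|y^\circ-y\|_2\le L_\sigma U/2$. Next, $|y_i^\circ|\le L_\sigma|z_i|$ and $|\hat y_i-y^\circ_i|\le L_\sigma|\Delta_i|$, so $|\|\hat y\|_2^2-\|y^\circ\|_2^2|\le L_\sigma^2U$. Using \eqref{eq:c} again,
\[
\|x^\circ-\Psi(z)\|_2\le\|(c(\hat y)-c(y^\circ))y^\circ\|_2+\|\Pi(y^\circ)-\Pi(y)\|_2\le L_\sigma^2U .
\]

It remains to show that $\|U\|_\psi\le19Ab$. The terms $2|z_i||\Delta_i|$ contribute at most $2Ab$ by the triangle inequality. Since $\sum_{i>u}i^{-2}\le2/u$ for $u>0$, we always have $\sum_{i>A/b}\Delta_i^2\le8Ab$. For the remaining terms put $\theta=1/(9Ab)$. Then $\theta\Delta_i^2\le2A\theta|\nu_i|\le|\nu_i|/(2b)$. The inequalities $e^u\le1+ue^u$ and $u^2e^{u/2}\le3e^u$ for $u\ge0$ give
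\[
\E e^{\theta\Delta_i^2}\le1+\theta\,\E\bigl[\nu_i^2e^{|\nu_i|/(2b)}\bigr]\le1+3e\,\theta b^2\le e^{b/A}.
\]
The $\Delta_i$ are independent, so $\E\exp(\theta\sum_{i\le A/b}\Delta_i^2)\le e$. These terms therefore contribute at most $9Ab$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:sh} and \ref{thm:mh}}

\begin{proof}[Proof of Theorem \ref{thm:sh}]
We drop the position index $s=1$. Write $f=u^\top v$ with $u=W_cw$, so that $\|u\|_1\le B_cB_w$. Permute the hidden units so that the columns of $W_v$ have nonincreasing $\ell_1$ norms. Then $|v_i|\le L_\sigma B_vr/i$, where $r=r(X)$. For $\delta>0$, let
\[
\theta_f=\frac1\delta\Bigl(\frac{W_{QK}}{B_{QK}},\frac{W_v}{B_v},\frac u{B_cB_w}\Bigr),\qquad\text{so that}\qquad\|\theta_f\|_1\le\frac3\delta .
\]
Given $\zeta$, undo this scaling to obtain weights $\hat W_{QK},\hat W_v,\hat u$. Let $\hat o$ be the attention average computed with $\hat W_{QK}$. Put $\hat v=\mathsf C_{L_\sigma B_vr}(\sigma(\hat W_v^\top\hat o))$ and $\cH_\zeta=\{X\mapsto\hat u^\top\hat v\}$.

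Take $\zeta=\theta_f+\xi$ and fix $X$. By \eqref{eq:lap}, each score changes by at most $2\delta B_{QK}r^2$ in $\psi$-norm. Lemma~\ref{lem:softmax} then gives $\|\hat o-o\|_\psi\le4\delta B_{QK}r^3$. The noise in $\hat W_v$ is independent of $\hat o$, and $\|\hat o\|_2\le r$. Hence
\[
\|\hat v_i-v_i\|_\psi\le L_\sigma B_v(2\delta r+4\delta B_{QK}r^3).
\]
The noise in $\hat u$ is independent of $\hat v$, and $\|\hat v\|_2\le2L_\sigma B_vr$. Therefore
\[
\|\hat u^\top\hat v-u^\top v\|_\psi\le\|(\hat u-u)^\top\hat v\|_\psi+\sum_i|u_i|\,\|\hat v_i-v_i\|_\psi\le10\,\delta\,\Gamma_\SH r^3 .
\]
Integrating over $Q$, the mean squared distance is at most $(20\delta\Gamma_\SH\|r^3\|_Q)^2$. Choose $\delta$ to make this equal to $\epsilon^2$, and apply Lemma~\ref{lem:pack} with $D=3/\delta$ and $D'=0$. The additive $1$ is absorbed because $|f|\le\Gamma_\SH r^3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mh}]
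Each member of $\cF_\MH$ is a sum of $H$ members of $\cF_\SH$. Let $\cG_a=\{0\}$ for $a<1/H$ and $\cG_a=\cF_\SH$ otherwise. By Theorem~\ref{thm:sh}, Lemma~\ref{lem:sum} applies with $K=CH\Gamma_\SH\|r^3\|_Q$. Taking $J=H$, $a_i=1/H$ and $w_i=H^{-1/2}$ shows that $\cF_\MH\subseteq\sqrt H\,\cS$. This proves \eqref{eq:ent}. The risk bounds are proved in Appendix~\ref{app:risk}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ml}}

\begin{proof}
\emph{Step 1: ordering the units.} The maps $\sigma$ and $\Psi$ commute with permutations of the coordinates. We may therefore permute the hidden units of each head and the output coordinates of each layer, compensating in the weights that read them. This changes neither $f$ nor any of the norms. Sorting layer by layer, we may assume that in every layer
\begin{equation}\label{eq:sorted}
\|W_{h,v}e_i\|_1\le B_v/i,\qquad\sum_h\|W_{h,c}e_i\|_1\le HB_c/i .
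\end{equation}

\emph{Step 2: the perturbed network.} Let $\delta_l=\delta\alpha^{(l-1)/2}$, where $\delta>0$ is chosen in Step~4. Let $\theta_f$ list the entries of all the matrices $W^{(l)}_{h,\bullet}/(\delta_lB_\bullet)$. The readout $w$ is not included. Since $\alpha\ge5$, we have $\sum_l\alpha^{-(l-1)/2}\le2$ and hence $\|\theta_f\|_1\le6H/\delta$.

Given $\zeta$, undo the scaling to obtain matrices $\hat W^{(l)}_{h,\bullet}$. Put $r_1=r(X)$, and $r_l=1$ for $l\ge2$. Put $A_l=HL_\sigma B_cB_vr_l$. Start from $\hat x^{(1)}_t=x_t$. In layer $l$, compute the attention weights $\hat p_{h,st}$ and the averages $\hat o_{h,s}$ from the tokens $\hat x^{(l)}_t$ and the matrices $\hat W_{h,QK}$. Then set
\[
\hat v_{h,s}=\mathsf C_{L_\sigma B_vr_l}\bigl(\sigma(\hat W_{h,v}^\top\hat o_{h,s})\bigr),\qquad
\hat z_s=\mathsf C_{A_l}\Bigl(\sum_h\hat W_{h,c}^\top\hat v_{h,s}\Bigr),\qquad
\hat x_s^{(l+1)}=\Psi(\hat z_s).
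\]
These quantities depend only on $\zeta$ and $X$. Both $x^{(l)}_t$ and $\hat x_t^{(l)}$ have Euclidean norm at most $r_l$.

\emph{Step 3: the error in one layer.} Take $\zeta=\theta_f+\xi$ and fix $X$. The error has one part that is small in Euclidean norm and another that is small only coordinatewise. To treat both, let $\rho=G+B_{QK}$ and define a seminorm on random vectors by
\[
\tn U:=\sup\bigl\{\|MU\|_\psi:\ M\text{ a fixed matrix},\ \|M\|_{2\to2}\le1,\ \|M\|_{1,1}\le\rho\bigr\}.
\]
It has the properties
\begin{equation}\label{eq:semi}
\tn U\le\|U\|_\psi,\qquad \tn U\le\rho\max_i\|U_i\|_\psi,\qquad \|WU\|_\psi\le S_\bullet\tn U,
\end{equation}
where $W$ is any unperturbed weight matrix of type $\bullet$ or its transpose. The second property follows from $\|MU\|_2\le\sum_{j,i}|M_{ji}||U_i|$, and the third from $B_\bullet/S_\bullet\le\rho$.

Let $\eta_l=\max_t\tn{\hat x_t^{(l)}-x_t^{(l)}}$, so that $\eta_1=0$. Fix a layer $l$, a position $s$ and a head, and omit their indices where possible.

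\emph{Scores.} The change in the score of token $t$ is
\[
\Delta_t=\hat x_s^\top(\hat W_{QK}-W_{QK})\hat x_t+(\hat x_s-x_s)^\top W_{QK}\hat x_t+x_s^\top W_{QK}(\hat x_t-x_t).
\]
The noise of layer $l$ is independent of its input tokens. By \eqref{eq:lap} and \eqref{eq:semi},
\[
\|\Delta_t\|_\psi\le2\delta_lB_{QK}r_l^2+2S_{QK}r_l\eta_l.
\]

\emph{Averages.} We have $\hat o-o=\sum_t(\hat p_t-p_t)\hat x_t+\sum_tp_t(\hat x_t-x_t)$, and $p$ is not random. Apply Lemma~\ref{lem:softmax} to the first sum and the triangle inequality to the second. Since either $\eta_l=0$ or $r_l=1$, we obtain
\[
\tn{\hat o-o}\le4\delta_lB_{QK}r_l^3+(1+4S_{QK})\eta_l .
\]

\emph{Values.} Let $\tilde v=\sigma(W_v^\top\hat o)$. By \eqref{eq:sorted}, it lies in the box used to define $\hat v$. The noise in $\hat W_v$ is independent of $\hat o$, so \eqref{eq:lap} gives $\|\hat v_i-\tilde v_i\|_\psi\le2\delta_lL_\sigma B_vr_l$. Also $\|\tilde v-v\|_\psi\le L_\sigma S_v\tn{\hat o-o}$. By \eqref{eq:semi},
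\[
\tn{\hat v-v}\le L_\sigma S_v\tn{\hat o-o}+2\rho\,\delta_lL_\sigma B_vr_l .
\]

\emph{Outputs.} Let $\tilde z=\sum_hW_{h,c}^\top\hat v_h$, with the unperturbed matrices $W_{h,c}$. The last two displays give
\begin{equation}\label{eq:ztilde}
\|\Psi(\tilde z)-\Psi(z)\|_\psi\le L_\sigma S_c\sum_h\tn{\hat v_h-v_h}\le\alpha\eta_l+6\,\delta_lG\rho\,r_l^3 .
\end{equation}

\emph{Normalization.} Condition on all the noise except that in the matrices $\hat W_{h,c}$ of this layer. Then $\tilde z$ is fixed. By \eqref{eq:sorted} and $\|\hat v_h\|_\infty\le L_\sigma B_vr_l$, it satisfies $\|\tilde z\|_1\le A_l$ and $|\tilde z_i|\le A_l/i$. We have $\hat z=\mathsf C_{A_l}(\tilde z+\nu)$, where $\nu=\sum_h(\hat W_{h,c}-W_{h,c})^\top\hat v_h$. The coordinates of $\nu$ involve different columns of the noise, so they are independent. By \eqref{eq:lap} and $\|\hat v_h\|_2\le2L_\sigma B_vr_l$, they satisfy $\|\nu_i\|_\psi\le4\delta_lA_l$.

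Apply Lemma~\ref{lem:norm} to $\tilde z$, and note that $L_\sigma A_l=Gr_l$. The vector $x^\circ=\hat c_2\sigma(\hat c_1\tilde z)$ then satisfies
\[
\|x^\circ-\Psi(\tilde z)\|_\psi\le76\,\delta_lG^2r_l^2,\qquad\tn{\Psi(\hat z)-x^\circ}\le4\,\delta_lG\rho\,r_l .
\]
Combining these bounds with \eqref{eq:ztilde}, we obtain for every position $s$
\begin{equation}\label{eq:rec}
\max\bigl\{\eta_{l+1},\ \|x_s^\circ-x_s^{(l+1)}\|_\psi\bigr\}\le\alpha\eta_l+86\,\delta_lG\rho\,r^3 .
\end{equation}

\emph{Step 4: the readout.} From now on, $x^\circ,\hat c_1,\hat c_2$ and $\hat v_h$ refer to layer $L$ and position $1$. Iterating \eqref{eq:rec} gives
\[
\|x^\circ-x_1^{(L+1)}\|_\psi\le86\,G\rho\,r^3\sum_{l=1}^L\alpha^{L-l}\delta_l\le172\,\delta\,G\rho\,\alpha^{L-1}r^3 .
\]
Choose $\delta$ so that $344\,\delta B_wG\rho\,\alpha^{L-1}\|r^3\|_Q=\epsilon$. Then $\E\|f-w^\top x^\circ\|_Q^2\le\epsilon^2$ and $\|\theta_f\|_1\le C\Gamma_\ML\|r^3\|_Q/\epsilon$.

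Let $\phi=\hat c_1\cdot(\hat v_1,\dots,\hat v_H)\in\R^{Hk}$. Both $\phi$ and $\hat c_2$ are functions of $X$ that are determined by $\zeta$ alone. We may therefore define
\[
\cH_\zeta=\Bigl\{\hat c_2\sum_{i=1}^dw_i'\,\sigma(u_i^\top\phi):\ \|w'\|_2\le B_w,\ \sum_i\|u_i\|_1\le HB_c\Bigr\}.
\]
This class contains $w^\top x^\circ$: take $w'=w$, and let $u_i$ stack the $i$-th columns of the matrices $W^{(L)}_{h,c}$. Hence $\E\dist(f,\cH_{\theta_f+\xi})^2\le\epsilon^2$.

To cover $\cH_\zeta$, let $\cG_a=\{B_w\hat c_2\,\sigma(u^\top\phi):\|u\|_1\le aHB_c\}$. We have $\hat c_2\le1$ and $\|\phi\|_2\le2\sqrt HL_\sigma B_vr$. By Lemma~\ref{lem:lin}, this family satisfies the hypotheses of Lemma~\ref{lem:sum} with $K=26B_w\sqrt HG\|r\|_Q$. Thus $\log N(\epsilon,\cH_\zeta,Q)\le C\Gamma_\ML\|r^3\|_Q/\epsilon$ for every $\zeta$.

Lemma~\ref{lem:pack} now proves the theorem. The additive $1$ is absorbed because $|f|\le B_w\le\Gamma_\ML r^3$.
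\end{proof}

\subsection{Proofs of Corollaries \ref{cor:sh} and \ref{cor:ml}}\label{app:risk}

The next lemma uses the symmetrization and chaining method of \citet{liang}; see also \citet{duan}. It includes a truncation level $M$ for use in Section~\ref{sec:unbounded}. The truncation appears only in the analysis.

\begin{lemma}[From Entropy to Risk]\label{lem:risk}
Suppose that \eqref{eq:ent} and Assumption~\ref{as:lip} hold. For $0<\lambda\le1/(\kappa B)$ and $1\le M\le\infty$,
\[
\E\bigl[\cE(\widehat f_n)-\lambda Pg_{\widehat f_n}^2\bigr]\le\inf_{f\in\cF}\cE(f)+C\Bigl(\frac{\kappa^2\Gamma^2\,\E[r^6\mathbf 1\{r\le M\}]}{\lambda n^2}\Bigr)^{1/3}+4\kappa B\,\mathbb P(r>M).
\]
\end{lemma}

\begin{proof}
We first show that if $\log N(t,\cH,P_n)\le K/t$ for all $t>0$, then for every $\lambda>0$,
\begin{equation}\label{eq:off}
\Roff(\cH,\lambda)\le C\bigl(K^2/(\lambda n^2)\bigr)^{1/3}.
\end{equation}
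Take a $\gamma$-net contained in $\cH$ with at most $e^{2K/\gamma}$ points, and let $h'$ be a net point nearest to $h$. Then $P_nh^2\ge\frac12P_nh'^2-\gamma^2$. For each net point,
\[
\E_\tau\exp\Bigl(\lambda\sum_i\bigl(\tau_ih'(Z_i)-\tfrac\lambda2h'(Z_i)^2\bigr)\Bigr)\le1.
\]
So the net has offset complexity at most $2K/(\gamma\lambda n)$ at parameter $\lambda/2$. The differences $h-h'$ have norm at most $\gamma$ and entropy at most $4K/t$ at scale $t$. By \eqref{eq:dudley},
\[
\Roff(\cH,\lambda)\le\frac{2K}{\gamma\lambda n}+\lambda\gamma^2+C\sqrt{\frac{K\gamma}n}.
\]
The choice $\gamma=(K/(\lambda^2n))^{1/3}$ gives \eqref{eq:off}.

Now fix $f_0\in\cF$. Since $P_ng_{\widehat f_n}\le P_ng_{f_0}$,
\[
\cE(\widehat f_n)-\lambda Pg^2_{\widehat f_n}\le P_ng_{f_0}+\sup_{f\in\cF}\bigl[(P-P_n)g_f-\lambda Pg_f^2\bigr].
\]
The first term has mean $\cE(f_0)$. As $|g_f|\le2\kappa B$, we may replace $g_f$ by $\bar g_f=g_f\mathbf 1\{r\le M\}$ in the supremum at a cost of at most $4\kappa B\,\mathbb P(r>M)$ in expectation.

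Put $h_f=\bar g_f-\frac\lambda2\bar g_f^2$ and $\cH=\{h_f:f\in\cF\}$. Since $|\lambda\bar g_f|\le2$, we have $|h_f|\le2|\bar g_f|$ and $|h_f-h_{f'}|\le3\kappa|f-f'|\mathbf 1\{r\le M\}$. Therefore
\[
(P-P_n)\bar g_f-\lambda P\bar g_f^2=(P-P_n)h_f-\tfrac\lambda2(P+P_n)\bar g_f^2\le(P-P_n)h_f-\tfrac\lambda8(P+P_n)h_f^2 .
\]
By Jensen's inequality, the expected supremum of the right side can only increase if $P$ is replaced by the empirical measure of an independent sample $(Z_i')$. Exchanging $Z_i$ and $Z_i'$ leaves the quadratic term unchanged, so we may insert random signs in the linear term. Splitting the supremum between the two samples bounds the result by $2\,\E\,\Roff(\cH,\lambda/8)$.

Finally, apply \eqref{eq:ent} to the measure $Q$ that puts mass $1/n$ on each $X_i$ with $r(X_i)\le M$. It shows that \eqref{eq:off} applies with $K=C\kappa\Gamma\|r^3\|_Q$. The lemma follows from $\E K^{2/3}\le(\E K^2)^{1/3}$.
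\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:sh} and \ref{cor:ml}, and of the risk bounds in Theorem \ref{thm:mh}]
We use only \eqref{eq:ent} and $\E r^6\le2B_x^6$. Take $M=\infty$ in Lemma~\ref{lem:risk}, and put $\varepsilon=\Gamma B_x^3/(Bn)$. If $\varepsilon>1$, both bounds are trivial, since the risks of two predictors in the class differ by at most $2\kappa B$. So let $\varepsilon\le1$.

For \eqref{eq:slow}, take $\lambda=\sqrt\varepsilon/(\kappa B)$ and use $Pg_f^2\le4\kappa^2B^2$. Both remainder terms are then at most $C\kappa B\sqrt\varepsilon$.

For \eqref{eq:fast}, take $\lambda=a/(2V)$. Assumption~\ref{as:bern}, including $\kappa B\le V$, gives
\[
(1-a/2)\,\E\,\cE(\widehat f_n)\le\inf_{f\in\cF}\cE(f)+CVa^{-1/3}\varepsilon^{2/3}.
\]
It remains to note that $(1-a/2)^{-1}\le1+a$.
\end{proof}

\section{Proofs in Section \ref{sec:lower}}\label{app:lower}

We first construct networks in which every layer amplifies a small signal at the \texttt{[CLS]} position. The other two tokens stay fixed and serve as references.

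\begin{lemma}[Amplification]\label{lem:amp}
Let Assumption~\ref{as:lower} hold, and let $1\le m\le n$ and $r\ge1$. For $j\le m$, let $X^j$ have rows $re_{j+2},re_1,re_2$. For every $\omega\in\{-1,1\}^m$ and every $0\le a\le\frac12\min\{1,\Theta r^3/m\}$, there is $f_\omega\in\cF$ with $f_\omega(0)=0$ and $f_\omega(X^j)=a\omega_j$ for all $j$. All its weight matrices have rank at most two.
\end{lemma}

\begin{proof}
Let $b=e_1-e_2$, in $\R^d$ or $\R^k$ as required. Put $q=S_{QK}/6\ge1$ and $\mu=S_cS_v/8\ge4$, so that $\Theta=(\mu q/4)^L$. In every layer take
\[
W_v=\frac{S_v}4bb^\top,\qquad W_c=\frac{S_c}2(e_1e_1^\top+e_2e_2^\top).
\]
For the scores take
\[
W_{QK}^{(1)}=q\Bigl(b+\frac1m\sum_{j=1}^m\omega_je_{j+2}\Bigr)b^\top,\qquad W_{QK}^{(l)}=q\,bb^\top\quad(l\ge2).
\]
Each matrix of type $\bullet$ has $\ell_{1,1}$ norm at most $S_\bullet$, so it satisfies Assumption~\ref{as:norm}.

Call $b^\top x$ the \emph{signal} of a vector $x$. If an attention average has signal $y$, then $z=\mu(y^+,y^-,0,\dots,0)$. So $z$ has signal $\mu y$, and the signal of $\Psi(z)$ is $\mu y$ clipped to $[-1,1]$. For $u\in[0,1]$, define
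\[
F_u(s)=\frac{ue^{su}+e^s-e^{-s}}{e^{su}+e^s+e^{-s}} .
\]
Then
\begin{equation}\label{eq:F}
F_u(s)\ge\frac{1-e^{-2s}}3\ge\frac{\min\{1,s\}}4\quad(s\ge0),\qquad
-F_u(-s)\ge\frac{e^s-2/e}{e^s+2}\ge\frac14\quad(s\ge1).
\end{equation}
The second bound uses $ue^{-su}\le1/e$ and $e^{-s}\le1/e$.

On input $X^j$, the three averages in the first layer have signals
\[
\omega_jrF_0(qr^2/m),\qquad rF_0(qr^2),\qquad rF_0(-qr^2).
\]
By \eqref{eq:F} and $\mu\ge4$, the output tokens have signals $(\omega_ju_1,1,-1)$. The number $u_1\in[0,1]$ does not depend on $j$ or $\omega$, and $u_1\ge\min\{1,(\mu q/4)r^3/m\}$.

Suppose that a later layer receives the signals $(u,1,-1)$ with $u\in[0,1]$. Its averages have signals $F_u(qu)$, $F_u(q)$ and $F_u(-q)$. By \eqref{eq:F}, it outputs $(u',1,-1)$ with $\min\{1,(\mu q/4)u\}\le u'\le1$. Negating all signals and exchanging the last two tokens shows that it maps $(-u,1,-1)$ to $(-u',1,-1)$.

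By induction, the final signal at position $1$ is $\omega_ju_L$, where $u_L\ge\min\{1,\Theta r^3/m\}$. The readout $w=(a/u_L)b$ has norm at most $1$ and gives $f_\omega(X^j)=a\omega_j$. For $\cF_\SH$, replace $u_1$ by the unclipped value $\mu rF_0(qr^2/m)\ge u_1$. Every network in the class vanishes at $X=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:rank}]
We use Assouad's method \citep[Chapter 2]{tsybakov}. Let $X=X^j$ with probability $\pi/m$ for each $j\le m$, and let $X=0$ otherwise. The rows of $X^j$ are orthogonal, so $\|X^j\|_{2\to2}=r$. Under $P_\omega$, let $U$ be a random sign with mean $\gamma\omega_j$ given $X=X^j$, and mean $0$ given $X=0$. The label will be $U$ or $U/2$. All our choices will satisfy
\begin{equation}\label{eq:assouad}
\gamma\le1/4,\qquad n\pi\gamma^2/m\le1/8 .
\end{equation}
Suppose that $\omega$ and $\omega'$ differ in one coordinate. The Kullback--Leibler divergence between the two sample laws is
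\[
\frac{n\pi}m\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{3n\pi\gamma^2}m\le\frac38.
\]
By Pinsker's inequality, their total variation distance is at most $1/2$.

Suppose next that, for every prediction at $X^j$, the conditional excess risks under $\omega_j=1$ and $\omega_j=-1$ add up to at least $D$. Pair the sign vectors that differ only in coordinate $j$. The two sample laws of a pair have common mass at least $1/2$. Averaging over $\omega$ and summing over $j$, we find that every estimator satisfies
\begin{equation}\label{eq:lb}
\max_\omega\E\,\cE(\widetilde f_n)\ge\sum_{j=1}^m\frac\pi m\cdot\frac D2\cdot\frac12=\frac{\pi D}4 .
\end{equation}

Put $K=n\varepsilon_n=\min\{n,\Theta B_x^3\}\ge1$, and take $r=B_x$ and $\pi=1$. We use $\lfloor u\rfloor\ge u/2$ for $u\ge1$.

For the squared loss, let $Y=U$, $m=\lfloor K^{2/3}n^{1/3}\rfloor\le n$ and $\gamma=\varepsilon_n^{1/3}/4$. Then \eqref{eq:assouad} holds. Since $\Theta r^3/m\ge K/m\ge\varepsilon_n^{1/3}$, Lemma~\ref{lem:amp} with $a=\gamma$ shows that the regression function is realized in $\cF$. We have $(t-\gamma)^2+(t+\gamma)^2\ge2\gamma^2$ for all $t$, so $D=2\gamma^2$ is admissible. Now \eqref{eq:lb} gives $\varepsilon_n^{2/3}/32$.

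For the absolute loss, let $Y=U/2$, $m=\lfloor K\rfloor$ and $\gamma=\varepsilon_n^{1/2}/4$. Again \eqref{eq:assouad} holds. The best prediction at $X^j$ is $\omega_j/2$, and Lemma~\ref{lem:amp} with $a=1/2$ realizes it in $\cF$. A prediction $t$ has conditional excess risk at least $\gamma|t-\omega_j/2|$, so $D=\gamma$ is admissible. Now \eqref{eq:lb} gives $\varepsilon_n^{1/2}/16$.

Only matrices of rank at most two were used, which proves the corollary.
\end{proof}

\section{Proofs in Section \ref{sec:unbounded}}\label{app:unbounded}

\begin{proof}[Proof of Theorem \ref{thm:six}]
By Jensen's inequality, $\E r^6\le1+B_x^6\le2B_x^6$. This is the only property of the inputs used to derive \eqref{eq:slow} and \eqref{eq:fast} in Appendix~\ref{app:risk}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:heavy}]
As before, we may assume that $\varepsilon=\Gamma B_x^3/(Bn)\le1$. Let $t=\varepsilon^{-1/(\beta+3)}\ge1$ and $M=tB_x$. Since $\E r^\beta\le2B_x^\beta$ and $\beta\le6$,
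\[
\E[r^6\mathbf 1\{r\le M\}]\le M^{6-\beta}\,\E r^\beta\le2B_x^6t^{6-\beta},\qquad\mathbb P(r>M)\le2t^{-\beta}.
\]
Apply Lemma~\ref{lem:risk} with $\lambda=a/(2V)$. Together with Assumption~\ref{as:bern}, it gives
\[
(1-a/2)\,\E\,\cE(\widehat f_n)\le\inf_{f\in\cF}\cE(f)+CVa^{-1/3}\bigl(\varepsilon^2t^{6-\beta}\bigr)^{1/3}+8Vt^{-\beta}.
\]
The theorem follows because $(\varepsilon^2t^{6-\beta})^{1/3}=t^{-\beta}=\varepsilon^{\beta/(\beta+3)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:heavylower}]
Use the construction of Appendix~\ref{app:lower} with $Y=U$, $K=n\varepsilon_n$ and
\[
t=\varepsilon_n^{-1/(\beta+3)},\qquad r=tB_x,\qquad\pi=t^{-\beta},\qquad m=\lfloor Kt^3\rfloor,\qquad\gamma=\tfrac14 .
\]
Then $\E\|X\|_{2,\infty}^\beta=\pi r^\beta=B_x^\beta$. Since $n\pi=Kt^3\ge1$, we have $1\le m\le n$, and \eqref{eq:assouad} holds. Since $\Theta r^3\ge Kt^3\ge m$, Lemma~\ref{lem:amp} with $a=1/4$ shows that every $P_\omega$ is well specified. Inequality \eqref{eq:lb} with $D=2\gamma^2$ gives the lower bound $\pi/32=\varepsilon_n^{\beta/(\beta+3)}/32$.
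\end{proof}

\end{document}
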